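\documentclass[11pt]{amsart}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\cP}{\mathcal P}
\newcommand{\cK}{\mathcal K}
\newcommand{\cG}{\mathcal G}
\newcommand{\cB}{\mathcal B}
\newcommand{\cE}{\mathcal E}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf 1}
\newcommand{\bl}{\bar\lambda}
\newcommand{\Ent}{\operatorname{Ent}}

\title[The sharp vertex defect]{The sharp vertex defect of Gaussian homogeneous polynomials on the cube}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Let $P_n$ be a real $m$-homogeneous polynomial on $\R^n$, drawn from the Gaussian measure of the Bombieri norm. Let $M(P_n)$ and $V(P_n)$ be the maxima of $|P_n|$ over the cube $[-1,1]^n$ and over its vertices. Pinasco and Zalduendo showed that, for fixed $m$, the defect
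\[
1-\frac{V(P_n)}{M(P_n)}
\]
is $O(n^{-1/2})$ in probability. We prove that for every fixed $m\geq2$ its expectation has exact order $n^{-3/2}$.

Our estimates are uniform in the range $2\leq m\leq n^\alpha$, where $\alpha>0$ is a small absolute constant and $n$ is large. There the expected defect is at most $Cmn^{-3/2}$. If $4^m\leq n/(\log n)^{13}$, the defect is at least $mn^{-3/2}$ with probability bounded away from zero. If $4^m/(mn)\to\infty$, it vanishes with probability tending to one. Within this range, therefore, exact attainment at a vertex with high probability sets in at degree $\log_4n+O(\log\log n)$.
\end{abstract}

\maketitle

\section{Introduction}

This paper is concerned with the points of the unit ball at which a typical homogeneous polynomial reaches its norm. Carando and Zalduendo \cite{CZ} raised the question for $\ell_\infty^n$, where the natural candidates are the vertices of the cube. The ball of $\ell_1^n$ is treated in \cite{PV,PZ12}, and local maxima at vertices in \cite{PZ19,PSZ}.

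Let $\cP_m(\R^n)$ be the space of real $m$-homogeneous polynomials in $n$ variables. Let $\gamma_{m,n}$ be the standard Gaussian measure of the Bombieri norm, and let $P_n$ have law $\gamma_{m,n}$. We compare
\[
M(P)=\max_{x\in[-1,1]^n}|P(x)|
\qquad\text{and}\qquad
V(P)=\max_{\eps\in\{-1,1\}^n}|P(\eps)|.
\]
Pinasco and Zalduendo \cite{PZ26} proved that, for fixed $m$,
\[
1-\frac{V(P_n)}{M(P_n)}=O_{\Prob}(n^{-1/2}),
\]
by comparing the norm of the multilinear part of $P_n$ with the norm of the rest. We know of no better published rate.

Related work comes from spin glass theory, where $P_n$ is, up to scaling, the Hamiltonian of the pure $m$-spin model. Sellke \cite{Sellke} proved that, with high probability, all near-maximizers on the cube are within distance $o(\sqrt n)$ of a vertex. He also pointed out the qualitative form of the multilinear comparison. In physics, the stability argument of Palmer and Pond \cite{PP} predicts that few partial derivatives are small at the best vertex. The principle of marginal stability predicts that this bound is saturated; see \cite{MW}. These two heuristics guide Sections 4 and 6.

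We determine the order of the defect. There are absolute constants $\alpha,c,C>0$ such that, for large $n$, for $2\leq m\leq n^\alpha$ and for $s\geq0$,
\[
\Prob\left(1-\frac{V(P_n)}{M(P_n)}>\frac{sm}{n^{3/2}}\right)\leq Ce^{-cs}+Ce^{-cn}.
\]
If moreover $4^m\leq n/(\log n)^{13}$, then
\[
\Prob\left(1-\frac{V(P_n)}{M(P_n)}\geq\frac{m}{n^{3/2}}\right)\geq c.
\]
For fixed $m\geq2$, the exponent $1/2$ of \cite{PZ26} can thus be replaced by $3/2$, and by nothing larger. The restriction in the lower bound is necessary up to the power of the logarithm. Indeed, if $m\leq n^\alpha$ and $4^m/(mn)\to\infty$, we show that
\[
\gamma_{m,n}\{P:M(P)=V(P)\}\longrightarrow1.
\]
Degrees above $n^\alpha$ are not considered here.

To explain the exponent, rescale $P_n$ so that its second partial derivatives at a vertex have variance of order one. Then $V$ has order $n^{3/2}/m$, and we must show that $M-V$ has order one. On a face of dimension $k$ with an interior maximum, the polynomial oscillates by about $k^{3/2}$. On the other hand, an interior maximum requires a semidefinite Hessian, which has probability at most $Ce^{-ck^2}$. A union bound over all faces would lose too much. We replace it by a weighted bound, whose cost is governed by the number of almost maximal vertices.

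The main step is to show that this number is bounded in probability. We condition on a given vertex being almost maximal, and prove that it then has $O(v^2)$ partial derivatives below a large level $v$. A change of variables that slightly increases these derivatives removes almost all competing vertices at small cost. The lower bound uses the opposite operation: one derivative is decreased while the vertex remains maximal.

Section 2 fixes the notation and the Gaussian tools. Section 3 reduces the upper bound to a statement about vertices. Section 4 studies the derivatives at an almost maximal vertex, and Section 5 counts such vertices. Section 6 produces a small derivative at the best vertex. The theorems are stated and proved in Section 7.

\section{Preliminaries}

The letters $c,C$ denote positive absolute constants that may change from line to line, and $C_h$ may depend on a parameter $h$. Throughout, $n$ is large and
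\[
2\leq m\leq n^\alpha .
\]
Finitely many powers $m^C$ with absolute exponents will occur, and $\alpha$ is so small that all of them are at most $n^{1/100}$. Since $m\geq2$, such a power absorbs any absolute factor. Terms $o(1)$ tend to zero as $n\to\infty$, uniformly in $m$. We write $|x|$ for the Euclidean norm, $t^+$ for the positive part, and $t(D)=\sum_{i\in D}t_i$.

In coordinates,
\[
P_n(x)=\sum_{|\mathbf j|=m}\binom m{\mathbf j}^{1/2}g_{\mathbf j}\,x^{\mathbf j},
\]
with independent standard Gaussian variables $g_{\mathbf j}$. Its covariance is $\langle x,y\rangle^m$, so the same expansion holds in any orthonormal basis. We work with
\[
\nu=\frac nm,\qquad H=\nu n^{-m/2}P_n,\qquad
\E[H(x)H(y)]=\nu^2\Big(\frac{\langle x,y\rangle}{n}\Big)^m,
\]
and abbreviate $M=M(H)$, $V=V(H)$. The law of $H$ is invariant under $H\mapsto-H$ and under permutations and sign changes of the variables.

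We use three standard facts from \cite{LT,Ver}. The first is Gaussian concentration. If $Y$ is a supremum of jointly Gaussian centered variables of variance at most $\sigma^2$, then $\E e^{t(Y-\E Y)}\leq e^{t^2\sigma^2/2}$ for all real $t$. Hence each tail of $Y-\E Y$ beyond $s$ has probability at most $e^{-s^2/2\sigma^2}$. The second is Sudakov's minoration: $N$ such variables at mutual $L^2$-distance at least $a$ have expected maximum at least $ca\sqrt{\log N}$. The third is the Sudakov--Fernique inequality: enlarging all $L^2$-distances does not decrease the expected supremum.

A random choice gives $e^{cn}$ vertices with pairwise $|\langle\eps,\eps'\rangle|\leq n/2$. As in \cite{PZ26}, minoration, concentration and a union bound yield
\begin{equation}\label{eq:V}
\Prob(V<c\nu\sqrt n)\leq e^{-cn},\qquad
\Prob(V>\nu a_n)\leq Cn^{-1/2},\qquad a_n:=\sqrt{2n\log2}.
\end{equation}

For $Q\in\cP_j(\R^k)$, let $\|Q\|$ be the maximum of $|Q|$ on the Euclidean unit sphere. By Banach's theorem \cite{Banach}, the associated symmetric multilinear form has the same norm. Thus
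\begin{equation}\label{eq:banach}
\|\nabla^iQ(z)\|\leq j^i|z|^{j-i}\|Q\|\qquad(i\leq j).
\end{equation}
If $Q$ has law $\gamma_{j,k}$, then $\E\|Q\|\leq2\sqrt{jk}$, by Sudakov--Fernique and the inequality $1-t^j\leq j(1-t)$ on $[-1,1]$.

We shall repeatedly isolate the nonlinear part of $H$ along a subspace. Let $0<|a|^2\leq n$, and let $E\perp a$ be a subspace of dimension $1\leq k\leq\nu$, with orthogonal projection $\pi$. For $z\in E$ write $H(a+z)=\sum_jH_j(z)$, with $H_j$ homogeneous of degree $j$. The \emph{nonlinear part of $H$ at $(a,E)$}, and its norm, are
\[
X(x)=\sum_{j=2}^m\Big(\frac{\langle x,a\rangle}{|a|^2}\Big)^{m-j}H_j(\pi x),
\qquad
[X]=\sum_{j=2}^mj^2(3\sqrt k)^{j-2}\|H_j\|.
\]
From the definition,
\begin{equation}\label{eq:Xbound}
|X(x)|\leq\tfrac14[X]\,|\pi x|^2
\qquad\text{if }|\langle x,a\rangle|\leq|a|^2\text{ and }|\pi x|\leq3\sqrt k.
\end{equation}

\begin{lemma}\label{lem:X}
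The polynomials $X$ and $H-X$ are independent. The norm $[X]$ is a supremum of centered Gaussian variables with standard deviations at most $C$, and $\E[X]\leq C\sqrt k$. If the term $j=2$ is omitted from $[X]$, both bounds may be multiplied by $\sqrt{k/\nu}$.
\end{lemma}

\begin{proof}
Take an orthonormal basis containing $a/|a|$ and a basis of $E$. Then $X$ and $H-X$ involve disjoint sets of monomials. The $H_j$ are independent, and $H_j$ is a polynomial of law $\gamma_{j,k}$ multiplied by
\[
\nu n^{-m/2}\binom mj^{1/2}|a|^{m-j}\leq\frac{\nu^{1-j/2}}{\sqrt{j!}}.
\]
The bounds follow by summing over $j$.
\end{proof}

\section{A reduction to the vertices}

Let $F$ be a face of the cube of dimension $k\geq1$, with center $a$ and set of free coordinates $S$. Let $\cB_F$ be the event that $\nabla^2H(x)$, restricted to $\R^S$, is positive or negative semidefinite for some $x\in F\setminus\{0\}$. If $k\leq\nu$, let $X_F$ be the nonlinear part of $H$ at $(a,\R^S)$. In that case $H-X_F$ is affine on $F$, so $\cB_F$ depends only on $X_F$.

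The net argument in the next proof follows \cite{Sellke}, where it is adapted from work of Subag.

\begin{lemma}\label{lem:face}
For every face of dimension $k\geq1$, we have $\Prob(\cB_F)\leq Ce^{-ck^2}$.
\end{lemma}

\begin{proof}
Let $B$ be a standard Gaussian symmetric $k\times k$ matrix for the Frobenius norm. The Frobenius norm of its positive part is $1$-Lipschitz, and by symmetry its second moment is $k(k+1)/4$. It is at most $2\sqrt k$ when $B\preceq2\,\mathrm{Id}$. By concentration,
\begin{equation}\label{eq:goe}
\Prob(B\preceq2\,\mathrm{Id})\leq Ce^{-ck^2}.
\end{equation}

Let $k\leq n^{1/4}$. Then $H_2(z)=\sigma\langle Bz,z\rangle$ with $\sigma\geq1/4$. By \eqref{eq:banach} and Lemma \ref{lem:X}, the terms with $j\geq3$ contribute at most $1$ to the norm of the restricted Hessian throughout $F$, except with probability $e^{-c\nu/k}\leq e^{-ck^2}$. Now apply \eqref{eq:goe} to $\pm B$.

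Let $k>n^{1/4}$. Except with probability $e^{-n^2/2}$ we have $\|P_n\|\leq3n$, and then $\nabla^2P_n$ is $n^2$-Lipschitz on the unit ball. Take an $n^{-2}$-net of the unit sphere of the span of $F$, with at most $(3n^2)^{k+1}$ points. By homogeneity, $\cB_F$ now gives a net point $y$ and a sign such that $\pm\nabla^2P_n(y)\preceq\mathrm{Id}$ on $\R^S\cap y^\perp$. This restricted Hessian is $2\binom m2^{1/2}$ times a standard Gaussian symmetric matrix of size at least $k-1$. A union bound and \eqref{eq:goe} complete the proof.
\end{proof}

For $\beta>0$, the following sum is a weighted count of the almost maximal vertices:
\[
Z=\sum_{\eps\in\{-1,1\}^n}e^{\beta(|H(\eps)|-V)}\geq1.
\]

\begin{proposition}\label{prop:red}
There are an absolute constant $\beta\in(0,1]$ and a random variable $Y\in[0,\infty]$ such that
\[
\Prob(Y>s)\leq Ce^{-\beta s/8}\,\E Z^{1/2}+e^{-n}\qquad(s\geq0),
\]
and such that, whenever $M>V$, some vertex $\eps$ and index $i$ satisfy
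\[
|H(\eps)|\geq M-Y,\qquad|\partial_iH(\eps)|\leq Y.
\]
In particular, $M-V\leq Y$.
\end{proposition}

\begin{proof}
Call a face $F$ of dimension $k\geq1$ \emph{optimal} if $|H|=M$ at a nonzero point of its relative interior. At that point the derivatives along $F$ vanish and the restricted Hessian is semidefinite, so $\cB_F$ occurs.

If some optimal face has dimension above $\nu$, set $Y=\infty$. This has probability at most $3^nCe^{-c\nu^2}\leq e^{-n}$. Otherwise let $Y$ be the maximum of
\[
Y_F=2k[X_F]
\]
over the optimal faces, or $0$ if there are none. By \eqref{eq:banach}, the restricted Hessian has norm at most $[X_F]$ on $F$, and $F$ has diameter $2\sqrt k$. Hence $|H|\geq M-Y_F$ and $|\partial_iH|\leq Y_F$, $i\in S$, everywhere on an optimal face. It remains to bound the tail of $Y$.

Put $G(\eps)=e^{\beta|H(\eps)|}/\sum_{\eps'}e^{\beta|H(\eps')|}$. In each face fix two opposite vertices $\eps_F,\eps_F'$, and set $p_F=G(\eps_F)G(\eps_F')$. These two vertices determine $F$, so
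\[
\sum_Fp_F\leq1.
\]
For $k\leq\nu$, define $p_F^0$ in the same way from $H-X_F$. It is independent of $X_F$. By \eqref{eq:Xbound} we have $|X_F|\leq Y_F/8$ on the whole cube, whence
\[
e^{-\beta Y_F}p_F^0\leq p_F\leq e^{\beta Y_F}p_F^0.
\]
Independence and Jensen's inequality give $\E p_F^0\leq e^{\beta\E Y_F}\E p_F$. If $F$ is optimal, then $Z^{-2}\leq e^{2\beta Y_F}p_F$. Therefore
\begin{align*}
\E[Z^{-2}e^{\beta Y_F};F\text{ optimal}]
&\leq\E p_F^0\cdot\E[e^{4\beta Y_F};\cB_F]\\
&\leq C\exp(C\beta k^{3/2}+C\beta^2k^2-ck^2)\,\E p_F,
\end{align*}
by Cauchy--Schwarz and Lemmas \ref{lem:X} and \ref{lem:face}. Fix $\beta$ so small that the exponent is negative for all $k\geq1$. Summing over $F$ gives $\E[Z^{-2}e^{\beta Y};Y<\infty]\leq C$.

If $s<Y<\infty$, then either $Z>e^{\beta s/4}$ or $Z^{-2}e^{\beta Y}\geq e^{\beta s/2}$. Apply Markov's inequality to both events.
\end{proof}

This value of $\beta$ is kept for the rest of the paper.

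\section{The size of the derivatives at an almost maximal vertex}

By symmetry we study the vertex $\one=(1,\dots,1)$. Let $\Pi$ be the orthogonal projection onto $\one^\perp$, and set
\[
r(x)=\frac{\langle x,\one\rangle}n,\qquad
\ell_i(x)=r(x)^{m-1}x_i-\frac{m-1}mr(x)^m,\qquad
\lambda_i=\partial_iH(\one).
\]
Then $\partial_j\ell_i(\one)=\delta_{ij}$ and $\sum_i\ell_i=\nu r^m$. We decompose
\[
H=\sum_i\lambda_i\ell_i+I.
\]
Here $I$ consists of the terms of degree at least two in $\Pi x$. It is independent of $\lambda$, and
\begin{equation}\label{eq:covI}
\E[I(x)I(y)]=\nu^2\sum_{j=2}^m\binom mj\big(r(x)r(y)\big)^{m-j}
\Big(\frac{\langle\Pi x,\Pi y\rangle}n\Big)^j.
\end{equation}
The sum is a Taylor remainder of $t\mapsto t^m$. So on the cube this covariance has modulus at most $\frac12\langle\Pi x,\Pi y\rangle^2$. We also write
\[
\bl=\frac1n\sum_i\lambda_i=\frac{H(\one)}\nu,\qquad
N(v)=\#\{i:\lambda_i\leq v\}.
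\]

Let $\eps_D$ be the vertex whose negative coordinates form the set $D$, and let $r_D=r(\eps_D)=1-2|D|/n$. Then
\begin{equation}\label{eq:inner}
\langle\Pi\eps_D,\Pi\eps_{D'}\rangle=4\big(|D\cap D'|-|D||D'|/n\big).
\end{equation}
By homogeneity only sets with $|D|\leq n/2$ are needed, and we always assume this. The \emph{gaps} of $P\in\cP_m(\R^n)$ are the numbers
\[
\Delta_D^\pm(P)=P(\one)\mp P(\eps_D).
\]
We call $P$ \emph{admissible} if all its gaps are nonnegative, that is, if $P(\one)=V(P)$.

A computation gives $\ell_i(\one)-\ell_i(x)=r^{m-1}(1-x_i)+q(r)$, where $r=r(x)$ and
\[
q(r)=\frac{1-r^m}m-r^{m-1}(1-r)=(m-1)\int_r^1s^{m-2}(1-s)\,ds.
\]
In particular,
\begin{equation}\label{eq:ell}
|\Delta_D^\pm(\ell_i)|\leq\tfrac52,\qquad
\Delta_D^+(\ell_i)\geq0,\qquad
\Delta_D^+(\ell_i)\leq\frac{1-r_D^m}m\quad\text{if }i\notin D.
\end{equation}

Our changes of variables add to $H$ a polynomial
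\[
W_{t,b}=\sum_it_i\ell_i+br^m\qquad(t\in\R^n,\ b\geq0).
\]
This leaves $I$ unchanged and replaces $\lambda$ by $\lambda'=\lambda+t+(b/\nu)\one$. Let $\varphi$ be the density of $\lambda$, and call $\log(\varphi(\lambda)/\varphi(\lambda'))$ the \emph{cost}. We allow $t$ to depend on $\lambda$, provided $\lambda\mapsto\lambda'$ is injective and piecewise smooth. Suppose the map sends an event $\cE$ into $\cE'$, with cost at most $R$ and Jacobian at least $J>0$ on $\cE$. Then $\Prob(\cE)\leq e^RJ^{-1}\Prob(\cE')$.

\begin{lemma}\label{lem:W}
If $t_i\geq0$ for all $i$ and $b\geq2\|t\|_1$, then
\begin{equation}\label{eq:hard}
\Delta_D^\pm(W_{t,b})\geq t(D)+(b-2\|t\|_1)(1\mp r_D^m).
\end{equation}
For arbitrary $t$ and $b\geq0$, with $\delta=\|t\|_1/n+b/\nu$, the cost is at most
\begin{equation}\label{eq:cost1}
\frac1{2\nu}\sum_i\big((\lambda_i+t_i-\bl)^2-(\lambda_i-\bl)^2\big)+|\bl|\delta+\frac{\delta^2}2.
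\end{equation}
If $\|t\|_1\leq b$, it is at most
\begin{equation}\label{eq:cost2}
\frac1\nu\sum_it_i(\lambda_i+t_i)+\frac{3b|\bl|}\nu+\frac{2b^2}{\nu^2}.
\end{equation}
\end{lemma}

\begin{proof}
The polynomial $\ell_i+2r^m=r^{m-1}(x_i+(1+1/m)r)$ equals $2+1/m$ at $\one$. Its modulus at $\eps_D$ is at most $2+1/m$, and at most $1$ if $i\in D$. This gives \eqref{eq:hard}.

Next, $\E\lambda_i\lambda_j=\nu\delta_{ij}+1-1/m$, so $\varphi$ is proportional to
\[
\exp\Big(-\frac1{2\nu}\sum_i(\lambda_i-\bl)^2-\frac{\bl^2}2\Big).
\]
A sum of squared deviations is smallest about the mean, and the mean moves by at most $\delta$. This gives \eqref{eq:cost1}, and expanding gives \eqref{eq:cost2}.
\end{proof}

\begin{lemma}\label{lem:crude}
There is an absolute constant $C_0$ such that, with probability at least $e^{-C_0m^2n}$, we have $\Delta_D^+(H)\geq|D|\sqrt n$ and $\Delta_D^-(H)\geq n^{3/2}$ for all $D$.
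\end{lemma}

\begin{proof}
Realize $\lambda_i=t_i+\zeta$ with independent centered Gaussian variables of variances $\nu$ and $1-1/m$. Then $H=W_{t,\nu\zeta}+I$. Since $\E I(\eps_D)^2\leq8|D|^2$, with probability at least $1/2$ we have $|I(\eps_D)|\leq4|D|\sqrt n$ for all $D$. Require also that $0\leq t_i\leq\sqrt\nu$ for all $i$ and that $\zeta\geq8m\sqrt n$. Then $\nu\zeta-2\|t\|_1\geq6n^{3/2}$. Now use \eqref{eq:hard} and $1-r_D^m\geq2|D|/n$.
\end{proof}

The next lemma says that a large set of coordinates almost always has a subset $D$ for which $I(\eps_D)$ is large.

\begin{lemma}\label{lem:gain}
There is $c_1>0$ such that, if $d$ is a large enough integer, $|A|=k$ and $2d\leq k\leq\min(d^2,\nu/4)$, then
\[
\Prob\Big(\max_{D\subset A,\ |D|=d}I(\eps_D)\leq c_1d^{3/2}\Big)\leq e^{-ck^2/d}.
\]
\end{lemma}

\begin{proof}
Let $\Phi$ be the average, over all $B\subset A$ with $|B|=2d$, of the maximum of $I(\eps_D)$ over the $d$-subsets $D$ of $B$. It suffices to bound $\Phi$ from below.

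A greedy choice gives $e^{cd}$ such subsets of $B$ with pairwise intersections at most $0.9d$. Every term of \eqref{eq:covI} is a positive semidefinite kernel, and $r_D^m\geq1/2$. Keeping only $j=2$ and using \eqref{eq:inner}, we see that the corresponding variables are at mutual $L^2$-distance at least $cd$. Minoration gives $\E\Phi\geq2c_1d^{3/2}$.

Also, $\Phi$ is the maximum, over all selections $B\mapsto D(B)$, of the average of $I(\eps_{D(B)})$. Each such average has variance at most
\[
8\operatorname*{average}_{B,B'}\big(|B\cap B'|+d^2/n\big)^2\leq Cd^4/k^2.
\]
Here we used that $|B\cap B'|$ is hypergeometric, with mean $4d^2/k\geq1$ and variance at most its mean. Concentration finishes the proof.
\end{proof}

We now introduce the scales
\[
\Lambda=C_*m\sqrt n,\qquad\kappa=\Big(\frac{\eta\nu}\Lambda\Big)^2,\qquad w=\frac\kappa{\sqrt n}.
\]
The absolute constants $C_*\geq6$ (large) and $\eta\leq1/4$ (small) are fixed in the proof below. Note that $w^2\leq\kappa\leq\eta\nu$ and $w\geq m^{-C}\sqrt n$.

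For $1\leq|D|\leq\nu$, let $X_D$ be the nonlinear part of $H$ at $(\one,\Pi\R^D)$. Then $\lambda$, $X_D$ and $I-X_D$ are independent. Let $k=|D|\leq\kappa$, and let $x$ be a point of the cube with $x_i=1$ for $i\notin D$. With $r=r(x)$,
\begin{equation}\label{eq:expand}
H(\one)-H(x)=r^{m-1}\sum_{i\in D}\lambda_i(1-x_i)+n\bl q(r)-I(x),
\end{equation}
where
\begin{equation}\label{eq:sizes}
r^m\geq\tfrac12,\qquad0\leq n\Lambda q(r)\leq2\eta k^{3/2},\qquad
I(x)=X_D(x),\qquad|I(x)|\leq k[X_D].
\end{equation}
In particular,
\begin{equation}\label{eq:pos}
\Delta_D^+(H)\geq\lambda(D)-|I(\eps_D)|\qquad\text{if all }\lambda_i\geq0\text{ and }|D|\leq\kappa.
\end{equation}

Call a closed set $\cK\subset\cP_m(\R^n)$ \emph{$h$-stable} if
\begin{itemize}
\item it is invariant under permutations of the variables;
\item $\cK+W\subset\cK$ for every admissible $W$;
\item $\Prob(H\in\cK)\geq e^{-C_0m^2n}$;
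\item $V(P)\leq P(\one)+h^{5/2}$ for every $P\in\cK$.
\end{itemize}
A subscript $\cK$ means conditioning on $H\in\cK$.

\begin{proposition}\label{prop:struct}
There are absolute constants $h_0\geq C_1\geq1$ with the following property. Let $h\geq h_0$, let $n$ be large in terms of $h$, and let $\cK$ be $h$-stable. Then $\E_\cK N(v)\leq Cv^2$ for $h\leq v\leq w$. Moreover, the following hold on an event $\cG$ with $\Prob_\cK(\cG)\geq9/10$.
\begin{enumerate}
\item[(i)] $|\bl|\leq\Lambda$, and $N(v)\leq Cv^2$ for $h\leq v\leq w$.
\item[(ii)] If $1\leq k=|D|\leq w^2$ and $v\geq\max(h,\sqrt k,\lambda^+(D)/k)$, then
\[
[X_D]\leq\frac v{10}\quad\text{when }v\geq C_1\sqrt k,
\qquad
[X_D]\leq C\sqrt{k\log v}\quad\text{when }v\leq\Lambda.
\]
\end{enumerate}
\end{proposition}

\begin{proof}
By Lemma \ref{lem:X}, a union bound and the lower bound on the measure of $\cK$, we can fix $C_*$ so that
\begin{equation}\label{eq:apriori}
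\Prob_\cK\big(|\bl|>\Lambda\ \text{ or }\ [X_D]>\Lambda/10\text{ for some }1\leq|D|\leq\nu\big)\leq2^{-n}.
\end{equation}
Let $\|\cdot\|_p$ be the norm of $L^p(\Prob_\cK)$, and put
\[
\omega(v)=v^2+\frac{v^4}{w^2},\qquad
u=\sup_{v\geq h}\frac{\|N(v)\|_{v^2}}{\omega(v)}.
\]
This is finite, because $N\leq n$.

\smallskip
\emph{Step 1: resampling.} Let $1\leq k=|A|\leq\kappa$ and $h\leq v\leq2\Lambda$, and let $\cB$ be an event determined by $X_A$. We claim that
\begin{equation}\label{eq:resample}
\binom nk\Prob_\cK\big(\lambda^+(A)\leq kv,\ |\bl|\leq\Lambda,\ \cB\big)
\leq\Prob(\cB)^{1/2}\Big(\frac{Cu\,\omega(v+\sqrt k)}k\Big)^k.
\end{equation}

Let $\pi$ project onto $\Pi\R^A$. The Gram matrix of $(\Pi e_i)_{i\in A}$ is at least $\frac12\mathrm{Id}$. So for every $D$,
\[
|\pi\eps_D|^2\leq2\sum_{i\in A}\big((\eps_D)_i-r_D\big)^2
\leq8|A\cap D|+2|A\setminus D|(1-r_D)^2\leq8k.
\]
Choose an absolute $C'\geq1$ with $\Prob([X_A]\leq C'\sqrt k)\geq1/2$. Let $\xi,\xi'$ be possible values of $X_A$ with $[\xi']\leq C'\sqrt k$, and put $t=2[\xi]+2C'\sqrt k$. Both vanish at $\one$, and \eqref{eq:Xbound} gives
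\[
|(\xi'-\xi)(\eps_D)|\leq t|A\cap D|+kt(1-r_D^m).
\]
By \eqref{eq:hard}, the polynomial $\xi'-\xi+t\sum_{i\in A}\ell_i+3kt\,r^m$ is admissible. Adding it preserves $\cK$, replaces $\xi$ by $\xi'$, and raises each $\lambda_i$ by at most $4t$.

When $\lambda^+(A)\leq kv$ and $|\bl|\leq\Lambda$, the cost is at most
\[
\frac{kt(v+t)}\nu+\frac{9kt\Lambda}\nu+\frac{18k^2t^2}{\nu^2}\leq C\eta t^2,
\]
by \eqref{eq:cost2}, since $k\Lambda/\nu\leq\eta\sqrt k$ and $k/\nu\leq\eta$. Averaging over $\xi'$, we obtain, with $v'=v+4t$,
\begin{multline}\label{eq:cond}
\Prob\big(H\in\cK,\ \lambda^+(A)\leq kv,\ |\bl|\leq\Lambda\ \big|\ X_A=\xi\big)\\
\leq2e^{C\eta t^2}\,\Prob\big(H\in\cK,\ \lambda^+(A)\leq kv'\big).
\end{multline}

The number of $k$-sets $A'$ with $\lambda^+(A')\leq kv'$ is at most $e^kS^k/k!$, where
\[
S=\sum_ie^{-\lambda_i^+/v'}\leq\sum_{j\geq1}e^{1-j}N(jv').
\]
Since $k\leq v'^2$, we have $\|S\|_k\leq Cu\,\omega(v')\leq Cu\,(t/\sqrt k)^4\omega(v+\sqrt k)$. By permutation invariance,
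\[
\binom nk\Prob_\cK\big(\lambda^+(A)\leq kv'\big)
\leq\Big(\frac t{\sqrt k}\Big)^{4k}\Big(\frac{Cu\,\omega(v+\sqrt k)}k\Big)^k.
\]
Insert this in \eqref{eq:cond}, integrate over $\xi\in\cB$, and use Cauchy--Schwarz. Lemma \ref{lem:X} gives $\E e^{ct^2}\leq C^k$. Hence $\E[(t/\sqrt k)^{8k}e^{2C\eta t^2}]\leq C^k$ for small $\eta$, and \eqref{eq:resample} follows.

\smallskip
\emph{Step 2: $u$ is bounded.} Given $v\geq h$, put $d=\lceil C_2v^2\rceil$ and $k=Kd$. Here $K\geq2$ is an absolute integer chosen below. We take $C_2\geq1$ large and $\eta$ small, independently of $K$, so that
\[
h^{5/2}+2dv+2\eta d^{3/2}\leq c_1d^{3/2}.
\]
If $k>\kappa$, then $N(v)\leq n=\kappa^2/w^2\leq CK^2\omega(v)$.

Let $k\leq\kappa$. Suppose that $H\in\cK$, $|\bl|\leq\Lambda$, and $\lambda_i\leq v$ on a $k$-set $A$. By \eqref{eq:expand} and \eqref{eq:sizes}, we have $I(\eps_D)\leq c_1d^{3/2}$ for every $d$-subset $D$ of $A$. This event is determined by $X_A$. By Lemma \ref{lem:gain} it has probability at most $e^{-cKk}$, once $h_0$ is large in terms of $K$. So \eqref{eq:apriori} and \eqref{eq:resample} give
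\[
\E_\cK\binom{N(v)}k\leq1+\Big(\frac{Cue^{-cK}\omega(v+\sqrt k)}k\Big)^k.
\]
We have $N^k\leq k^k\big(1+\binom Nk\big)$. Thus, in both cases,
\[
\|N(v)\|_{v^2}\leq\|N(v)\|_k\leq CK^2(1+e^{-cK}u)\,\omega(v),
\]
with $c,C$ independent of $K$. For large $K$ this yields $u\leq CK^2+u/2$, so $u$ is bounded by an absolute constant.

The bound on $\E_\cK N(v)$ follows. So does $\Prob_\cK(N(v)>C\omega(v))\leq e^{-v^2}$. Summing over $v=2^jh$ and using \eqref{eq:apriori}, we get (i) outside an event of probability at most $1/20$.

\smallskip
\emph{Step 3: proof of (ii).} Let $v=2^jh\leq2\Lambda$ with $j\geq0$, and let $1\leq k\leq\min(v^2,w^2)$. Then $\omega(v+\sqrt k)/k\leq C(v^2/k)^2$. Apply \eqref{eq:resample} to
\[
\cB=\big\{[X_A]>C''\sqrt{k\log(2v^2/k)}\big\}.
\]
By Lemma \ref{lem:X}, for a large absolute $C''$ the right side of \eqref{eq:resample} is at most $(2v^2/k)^{-2k}\leq v^{-4}$. The sum over $k$ and $j$ is at most $2h^{-2}$.

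Discard these events and the one in \eqref{eq:apriori}. Rounding $v$ up to the form $2^jh$, we get
\[
[X_D]\leq C''\sqrt{k\log(8v^2/k)}
\]
for all $D$ and $v\leq\Lambda$ as in (ii). For large $C_1$ this implies both assertions when $v\leq\Lambda$. When $v>\Lambda$, use $[X_D]\leq\Lambda/10$.
\end{proof}

We record a consequence of (i). Sum over dyadic ranges of $\lambda_i$ up to $w$, and use $N\leq n$ beyond. On $\cG$, for every $T\geq h$, this gives
\begin{equation}\label{eq:sums}
\sum_i\Big(1+\frac{\lambda_i^+}T\Big)^{-p}\leq
\begin{cases}
m^Cn\,(T/\sqrt n)^p,&p=\frac12,\ \frac32,\\[2pt]
CT^2+m^Cn\,(T/\sqrt n)^p,&p=\frac52.
\end{cases}
\end{equation}

\section{The number of almost maximal vertices}

In this section we bound the sum $Z$ of Proposition \ref{prop:red}. Define
\[
L(P)=\log\sum_{\pm}\sum_{\eps}e^{\beta(\pm P(\eps)-P(\one))},
\qquad g(y)=\Prob(L(H)\leq y).
\]
The terms of the sum are the numbers $e^{-\beta\Delta_D^\pm(P)}$, each occurring at most twice. The function $L$ is convex and nonnegative, and it does not increase when an admissible polynomial is added. The $2^{n+1}$ signed vertices play symmetric roles, so $\E e^{-L}=2^{-n-1}$. Therefore
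\begin{equation}\label{eq:g}
g(y)\leq2^{-n-1}e^y.
\end{equation}
The proof below improves the growth rate in \eqref{eq:g}.

\begin{proposition}\label{prop:Z}
We have $\E Z^{1/2}\leq C$.
\end{proposition}

\begin{proof}
Let $h\geq h_0$ be a large absolute constant, and put $y_1=\beta h^{5/2}>3$. On the event of Lemma \ref{lem:crude} we have $L\leq3$. Hence $\cK=\{L\leq y_1\}$ is $h$-stable. We shall map $\cK\cap\cG$ into $\{L\leq3\}$.

On $\cK\cap\cG$ we have $\lambda_i\geq-h^3$ for all $i$. Indeed, if $\lambda_i<0$, then \eqref{eq:expand} and (ii), with $D=\{i\}$ and $v=h$, give $-h^{5/2}\leq\lambda_i+h$.

Define the increasing function
\[
\psi(s)=
\begin{cases}
s+h^{5/2}s^{-3/2},&s\geq2h,\\
(2+2^{-3/2})h+h^{-3}(s-2h),&s<2h.
\end{cases}
\]
Put $t_i=\psi(\lambda_i)-\lambda_i$, $b=n^{1/3}$ and $H'=H+W_{t,b}$. With $\mu_i=\max(\lambda_i,2h)$, we have
\[
\mu_i\leq\psi(\lambda_i)\leq2\mu_i,\qquad
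h^{5/2}\mu_i^{-3/2}\leq t_i\leq C_h\mu_i^{-3/2}.
\]
By \eqref{eq:sums} with $T=h$,
\[
\sum_i\mu_i^{-5/2}\leq Ch^{-1/2},\qquad
\|t\|_1\leq C_hm^Cn^{1/4}\leq\frac b4,\qquad
\sum_it_i\psi(\lambda_i)\leq C_hm^Cn^{3/4}.
\]
So the cost \eqref{eq:cost2} is at most $1$ for large $n$. The Jacobian is
\[
\prod_i\psi'(\lambda_i)\geq h^{-3N(2h)}\exp\Big(-Ch^{5/2}\sum_i\mu_i^{-5/2}\Big)\geq e^{-Ch^2\log h}.
\]

We next bound $L(H')$. By \eqref{eq:hard}, every gap $\Delta_D^-$ increases by at least $h^{5/2}$. So does $\Delta_D^+$ if $|D|>w^2$ or $t(D)\geq h^{5/2}$. Together these gaps contribute at most $e^{-y_1}e^{L(H)}\leq1$ to $e^{L(H')}$.

Consider a remaining gap $\Delta_D^+$ with $k=|D|\geq1$, and put $v=\mu(D)/k\geq2h$. By Jensen's inequality,
\[
h^{5/2}kv^{-3/2}\leq t(D)<h^{5/2}.
\]
Hence $C_1\sqrt k\leq C_1v^{3/4}\leq v$ for large $h$. Now (ii) gives $|I(\eps_D)|\leq\mu(D)/10$, and \eqref{eq:pos}, applied to $H'$, gives $\Delta_D^+(H')\geq\mu(D)/2$. The remaining gaps, including $\Delta_\emptyset^+$, therefore contribute at most
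\[
2\prod_i(1+e^{-\beta\mu_i/2})\leq2e^{Ch^{-1/2}}\leq4.
\]
Thus $L(H')\leq\log5<3$.

The change of variables gives $\frac9{10}g(y_1)\leq e^{Ch^2\log h}g(3)$. Since $y_1=\beta h^{5/2}$, we can fix $h$ so that
\[
g(y_1)\leq e^{(y_1-3)/4}g(3).
\]
Marginals of log-concave functions are log-concave \cite{Prekopa}, and $L$ is convex, so $g$ is log-concave. The last inequality therefore holds with any $y\geq y_1$ in place of $y_1$. Together with \eqref{eq:g}, this gives $g(y)\leq C2^{-n}e^{y/4}$ for all $y\geq0$.

Finally, $Z$ is invariant under the symmetries of $H$, and $Z\leq e^L$. Hence
\[
\E Z^{1/2}=2^{n+1}\E[Z^{1/2}e^{-L}]\leq2^{n+1}\E e^{-L/2}
=2^n\int_0^\infty e^{-y/2}g(y)\,dy\leq C.\qedhere
\]
\end{proof}

\section{A small derivative at the best vertex}

For the lower bound we need an edge at the best vertex along which $H$ is almost constant. We begin with two lemmas. The first is a version, uniform in the degree, of known first and second moment estimates for spin glasses of large degree; see \cite{GJK}.

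\begin{lemma}\label{lem:large}
Let $p\geq2$ be an absolute constant and $\chi=m^{-p}$. There is $m_0=m_0(p)$ such that, for $m\geq m_0$, the following hold with probability $1-o(1)$.
\begin{enumerate}
\item[(a)] $(1-\chi)a_n\leq V/\nu\leq a_n$.
\item[(b)] If two vertices at Hamming distance $\delta n\leq n/10$ both satisfy $|H|\geq V-n^{5/4}$, then $\delta<\chi$ and $H$ has the same sign at both.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\Ent(\delta)=-\delta\log\delta-(1-\delta)\log(1-\delta)$, so that $\binom n{\delta n}\leq e^{n\Ent(\delta)}$. Put $\rho=|1-2\delta|^m$ and $\tau=\tanh(m\delta)$. For $\delta\leq1/10$ and large $m$,
\begin{equation}\label{eq:ent}
\frac2{1+\rho}\geq1+\tau,\qquad\Ent(\delta)\leq\frac\tau2+\frac\chi{10}.
\end{equation}
The first inequality follows from $\rho\leq e^{-2m\delta}$. For the second, use $\Ent(1/10)<\frac12\tanh1$ when $m\delta\geq1$. When $m\delta<1$, use $\Ent(\delta)\leq\delta\log(e/\delta)$, which is at most $\tau/2$ for $\delta\geq\chi^2$ and at most $\chi/10$ for $\delta\leq\chi^2$.

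Two jointly Gaussian standard variables with correlation at most $\rho$ both exceed $z>0$ with probability at most $e^{-z^2/(1+\rho)}$. Take $z=\sqrt{1-\chi}\,a_n$, and let $U$ count the vertices with $H\geq\nu z$. Then
\[
\frac{\E U^2}{(\E U)^2}\leq Cn^2\max_{\delta\leq1/2}
\exp\Big(n\Big[\Ent(\delta)-\log2+(1-\chi)\frac{2\rho}{1+\rho}\log2\Big]\Big).
\]
For $\delta\leq1/10$ the bracket is nonpositive by \eqref{eq:ent}. For $\delta\geq1/10$ it is nonpositive because $\Ent(\delta)-\log2\leq-(1-2\delta)^2/2$ and $m$ is large. So $\Prob(V\geq\nu z)\geq cn^{-2}$.

Concentration now gives $\E V/\nu\geq z-C\sqrt{\log n}$, and then $V/\nu\geq z-\log n$ with probability $1-o(1)$. Since $\chi\geq n^{-1/100}$, on this event
\[
V-n^{5/4}\geq(1-\chi)\nu a_n.
\]
With \eqref{eq:V}, this proves (a).

For (b), count the pairs at distance $\delta n$ with $|H|\geq(1-\chi)\nu a_n$ at both vertices. For equal signs, \eqref{eq:ent} bounds their expected number by
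\[
2\exp\big(n[\log2+\Ent(\delta)-(1-2\chi)(1+\tau)\log2]\big)\leq2e^{n(3\chi-\tau/6)}.
\]
If $\delta\geq\chi$, then $\tau\geq m\chi/2$, and this is at most $2e^{-n\chi}$. For opposite signs the relevant correlation is nonpositive, so the same bound holds with $\tau=1$ for every $\delta\leq1/10$. Sum over $\delta$.
\end{proof}

We take $m_0$ so large that $2(4/5)^{m-1}\leq1/m$ for $m\geq m_0$. Then
\begin{equation}\label{eq:far}
0\leq\Delta_D^\pm(\ell_i)\leq\frac2m,\qquad r_D^m\leq\frac12
\qquad(m\geq m_0,\ |D|\geq n/10).
\end{equation}

Let $\cK_0$ be the set of admissible polynomials. It is $h$-stable for every $h$. Events invariant under the symmetries of $H$ keep their probability when we condition on $\cK_0$. In the rest of this section $h$ is a large absolute constant, and $\cG$ is the event of Proposition \ref{prop:struct} for $\cK_0$ and $h$.

\begin{lemma}\label{lem:sparse}
Suppose that $\cG$ holds, $N(h)=0$, $T\geq h$, and $N(v)\leq v^{3/2}$ for $0<v\leq T$. Let $i\in D$, $k=|D|\leq w^2$ and $\sigma=\lambda(D\setminus\{i\})$. If
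\[
\lambda_i\leq B:=\min(T^{3/2},\Lambda/2)
\qquad\text{and}\qquad
|I(\eps_D)|>(\log T)^6+\sigma,
\]
then $k\geq\max(2,c_2T^2)$ and $\sigma\leq C_1k^{3/2}$. Here $c_2>0$ does not depend on $h$.
\end{lemma}

\begin{proof}
At most half of the indices $j\in D\setminus\{i\}$ have $\lambda_j\leq\min\big((\frac{k-1}2)^{2/3},T\big)$. Hence
\begin{equation}\label{eq:sigma}
\sigma\geq c(k-1)\min\big((k-1)^{2/3},T\big).
\end{equation}
Suppose that $\sigma\leq B$. Then $k-1\leq B\leq T^{3/2}$, so $\sigma\geq c(k-1)^{5/3}$. Property (ii) with $v=2B$ and Young's inequality give
\[
|I(\eps_D)|\leq Ck^{3/2}\sqrt{\log T}\leq\sigma+C(\log T)^5.
\]
For large $h$ this contradicts the hypothesis.

So $\sigma>B\geq h$, and $\lambda(D)\leq2\sigma$. If $\lambda(D)\geq C_1k^{3/2}$, then (ii) with $v=\lambda(D)/k$ gives $|I(\eps_D)|\leq\sigma/5$, again a contradiction. Thus $h\leq\sigma\leq C_1k^{3/2}$, and $k$ is large when $h$ is. Comparing with \eqref{eq:sigma}, we see that the minimum there must be $T$, and that $T\leq C\sqrt k$.
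\end{proof}

\begin{proposition}\label{prop:soft}
For a suitable absolute $h$, if $4^m\leq n/(\log n)^{13}$, then
\[
\Prob_{\cK_0}\big(\cG\cap\{N(h)\geq1\}\big)\geq\frac12.
\]
\end{proposition}

\begin{proof}
Let $\cE=\cK_0\cap\cG\cap\{N(h)=0,\ \bl\leq a_n\}$. By \eqref{eq:V}, it suffices to show that $\Prob_{\cK_0}(\cE)\leq1/4$.

On $\cE$ all $\lambda_i$ are positive, so $N(2a_n)\geq n/2$. Hence there is a least $T\in\{h,2h,4h,\dots\}$ with $N(2T)>T^{3/2}$, and $T\leq3\sqrt n$. By minimality, $N(v)\leq v^{3/2}$ for $0<v\leq T$. Partition $\cE$ into events $\cE_T$ according to this value.

\smallskip
\emph{Step 1: lowering one derivative.} Fix $T$ and $i$, and work on $\cE_T\cap\{\lambda_i\leq2T\}$. Put $\theta=(\log T)^6$ and $\tau=(T/\sqrt n)^{1/2}\leq2$. Define $t$ by
\[
\lambda_i+t_i=\theta\Big(1+\frac{\lambda_i}{2T}\Big),\qquad
t_j=\frac{C_3}T\Big(1+\frac{\lambda_j}T\Big)^{-3/2}\quad(j\neq i),
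\]
where $C_3$ is a large constant independent of $h$. Then $|t_i|\leq2T$. By \eqref{eq:sums}, we can choose a deterministic $b=m^C\sqrt n\,\tau$ with
\[
b\geq2\|t\|_1+5Tn/w^2.
\]

We check that $H'=H+W_{t,b}$ is admissible. By \eqref{eq:ell}, the term $t_i\ell_i$ decreases any gap by at most $5T$. By \eqref{eq:hard}, the other terms increase $\Delta_D^\pm$ by at least
\[
t(D\setminus\{i\})+\frac{5Tn}{w^2}(1\mp r_D^m).
\]
This settles all the gaps $\Delta_D^-$, and the gaps $\Delta_D^+$ with $|D|>w^2$. With the last bound in \eqref{eq:ell}, it also settles $\Delta_D^+$ for $i\notin D$.

Let $i\in D$, $k=|D|\leq w^2$ and $\sigma=\lambda(D\setminus\{i\})$. If $|I(\eps_D)|\leq\theta+\sigma$, then $\Delta_D^+(H')\geq0$ by \eqref{eq:pos}. Otherwise Lemma \ref{lem:sparse} and Jensen's inequality give
\[
t(D\setminus\{i\})\geq\frac{C_3(k-1)}T\Big(1+\frac\sigma{(k-1)T}\Big)^{-3/2}
\geq cC_3k^{1/4}T^{1/2}\geq5T
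\]
for large $C_3$. Thus $H'\in\cK_0$. Since $b/\nu\leq1$, we also have $\lambda_i'\leq3\theta$.

For large $h$, the map $\lambda\mapsto\lambda'$ acts by an increasing function in each coordinate. By \eqref{eq:sums}, its Jacobian is at least $\frac\theta{2T}\exp(-C-m^C\tau)$, and its cost \eqref{eq:cost2} is at most $C+m^C\tau$. Summing over $i$, and recalling that $N(2T)>T^{3/2}$ on $\cE_T$, we get
\[
T^{3/2}\,\Prob_{\cK_0}(\cE_T)\leq\frac{CT}\theta\,e^{m^C\tau}\,\E_{\cK_0}N(3\theta).
\]
Proposition \ref{prop:struct}, applied with $h_0$, gives $\E_{\cK_0}N(3\theta)\leq C\theta^2$. Hence, with $C_4$ independent of $h$,
\begin{equation}\label{eq:ET}
\Prob_{\cK_0}(\cE_T)\leq\frac{C(\log T)^6}{\sqrt T}\exp\big(m^{C_4}(T/\sqrt n)^{1/2}\big).
\end{equation}

Put $T_*=m^{-2C_4}\sqrt n$. We fix $h$ so large that the sum of \eqref{eq:ET} over $T\leq T_*$ is at most $1/8$. Fix an absolute $p\geq2$ with $nm^{-p}\leq\min(w^2,c_2T_*^2)$, and take $m_0$ from Lemma \ref{lem:large}. If $m<m_0$, the sum of \eqref{eq:ET} over $T_*<T\leq3\sqrt n$ is $o(1)$, and we are done.

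\smallskip
\emph{Step 2: large degrees.} Let $m\geq m_0$. Let $\cE_*$ be the part of $\bigcup_{T>T_*}\cE_T$ on which Lemma \ref{lem:large}(b) holds. It remains to show that $\Prob_{\cK_0}(\cE_*)=o(1)$. Put $\theta=(\log T_*)^6$. On $\cE_*\cap\{\lambda_i\leq3\sqrt n\}$ take
\[
\lambda_i+t_i=\theta\Big(1+\frac{\lambda_i}{3\sqrt n}\Big),\qquad
t_j=0\quad(j\neq i),\qquad b=\frac{12\sqrt n}m.
\]
Then $|t_i|\leq3\sqrt n$, and $H+W_{t,b}$ is again admissible, for the following reasons.
\begin{itemize}
\item The gaps with $|D|\geq n/10$ do not decrease, by \eqref{eq:far}.
\item The gaps $\Delta_D^-$ with $|D|<n/10$, and $\Delta_D^+$ with $\chi n\leq|D|<n/10$, exceed $n^{5/4}$ and decrease by at most $8\sqrt n$.
\item The gaps $\Delta_D^+$ with $i\notin D$ do not decrease, by \eqref{eq:ell}.
\item If $i\in D$ and $|D|<\chi n$, then Lemma \ref{lem:sparse}, applied with $T_*$, gives $|I(\eps_D)|\leq\theta+\lambda(D\setminus\{i\})$. So \eqref{eq:pos} applies.
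\end{itemize}
The Jacobian is $\theta/(3\sqrt n)$, and $\lambda_i'\leq3\theta$. Both $\lambda_i+t_i$ and $\bl$ lie in $[0,a_n]$, so the cost \eqref{eq:cost1} is at most $a_n^2/2\nu+C=m\log2+C$. At least $n/2$ indices have $\lambda_i\leq3\sqrt n$. Summing over $i$,
\[
\frac n2\,\Prob_{\cK_0}(\cE_*)\leq\frac{C2^m\sqrt n}\theta\,\E_{\cK_0}N(3\theta)\leq C2^m\sqrt n\,(\log n)^6.
\]
By the hypothesis on $m$, it follows that $\Prob_{\cK_0}(\cE_*)\leq C(\log n)^{-1/2}$.
\end{proof}

\section{Proof of the main results}

We start with the upper estimate.

\begin{theorem}\label{thm:upper}
There are absolute constants $\alpha,c,C>0$ and $n_0$ such that, for $n\geq n_0$, $2\leq m\leq n^\alpha$ and $P_n$ of law $\gamma_{m,n}$,
\[
\Prob\left(1-\frac{V(P_n)}{M(P_n)}>\frac{sm}{n^{3/2}}\right)\leq Ce^{-cs}+Ce^{-cn}\qquad(s\geq0).
\]
In particular,
\[
\E\left(1-\frac{V(P_n)}{M(P_n)}\right)\leq\frac{Cm}{n^{3/2}}.
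\]
\end{theorem}

\begin{proof}
Propositions \ref{prop:red} and \ref{prop:Z} give $\Prob(M-V>s)\leq Ce^{-cs}+e^{-n}$. By \eqref{eq:V}, we have $M\geq V\geq cn^{3/2}/m$ except with probability $e^{-cn}$. This proves the tail bound. The defect lies in $[0,1]$, so integration gives the bound on its mean.
\end{proof}

The next theorem shows that this order is attained for small degrees, and that the defect disappears just beyond them.

\begin{theorem}\label{thm:lower}
There are absolute constants $\alpha,c>0$ and $n_0$ such that the following hold for $2\leq m\leq n^\alpha$ and $P_n$ of law $\gamma_{m,n}$.
\begin{enumerate}
\item[(a)] If $n\geq n_0$ and $4^m\leq n/(\log n)^{13}$, then
\[
\Prob\left(1-\frac{V(P_n)}{M(P_n)}\geq\frac m{n^{3/2}}\right)\geq c.
\]
\item[(b)] If $m=m(n)$ and $4^m/(mn)\to\infty$ as $n\to\infty$, then
\[
\Prob\big(M(P_n)=V(P_n)\big)\longrightarrow1.
\]
\end{enumerate}
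\end{theorem}

\begin{proof}
(a) Work first on $\cK_0\cap\cG\cap\{N(h)\geq1\}$. We use \eqref{eq:expand}, \eqref{eq:sizes} and Proposition \ref{prop:struct}(ii) with $k=1$. An index $j$ with $\lambda_j\leq h$ has $\Delta_{\{j\}}^+(H)\leq3h$. Let $i$ minimize $\Delta_{\{i\}}^+(H)$. If $\lambda_i\geq h$, this gap is at least $\frac9{10}\lambda_i$, so in any case $\lambda_i\leq4h$. It follows that $H(\one-e_i)\geq V-5h$.

Now drop the conditioning. Choose a vertex and a sign $\iota$ with $\iota H=V$ at that vertex, and a neighboring vertex at which $\iota H$ is largest. Let $x$ be the midpoint of the edge joining them. Both $x$ and $\iota$ are functions of the vertex values. By symmetry and Proposition \ref{prop:soft},
\begin{equation}\label{eq:mid}
\Prob\big(\iota H(x)\geq V-5h\big)\geq\tfrac12.
\end{equation}

Given the vertex values, $H$ is Gaussian at the midpoint of any edge, with variance at least $c$. To see this for the midpoint $\one-e_i$, take $j\neq i$ and $Q=(\partial_j^2-\partial_i^2)H(\one)$. Then
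\[
\E[QH(y)]=\frac{m-1}m\,r(y)^{m-2}(y_j^2-y_i^2),\qquad\E Q^2\leq C.
\]
So $Q$ is independent of the vertex values, while its covariance with $H(\one-e_i)$ is at least $1/4$.

By \eqref{eq:mid}, with probability at least $1/4$ the vertex values are such that $\iota H(x)\geq V-5h$ has conditional probability at least $1/4$. For such values, the variance bound shows that $\iota H(x)\geq V+2$ has conditional probability at least $c$. Hence $\Prob(M\geq V+2)\geq c$. On this event, if also $V\leq\nu a_n$, then
\[
1-\frac VM\geq\frac2{\nu a_n+2}\geq\frac m{n^{3/2}}.
\]
Now (a) follows from \eqref{eq:V}.

(b) The hypothesis forces $m\to\infty$, so Lemma \ref{lem:large} applies with $p=2$. Let $\Omega$ be the event described there. Fix $s\geq1$, and put $y=s+\log(2s)$ and
\[
\cE=\Omega\cap\{H(\one)\geq V-s,\ L\leq y,\ |\lambda_1|\leq s\}.
\]
Suppose that $M>V$, $Y\leq s$, $Z\leq s$, and $\Omega$ holds. By Proposition \ref{prop:red}, one of the $n2^{n+1}$ symmetric images of $\cE$ occurs. Using Proposition \ref{prop:Z}, we get
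\begin{equation}\label{eq:final}
\Prob(M>V)\leq Cs^{-1/2}+o(1)+n2^{n+1}\Prob(\cE).
\end{equation}

On $\cE$, add $t\ell_1$ to $H$, where $t=a_n-3js>0$ and $j$ is an integer with $0\leq j\leq\sqrt\nu/s$. By \eqref{eq:ell} and \eqref{eq:far}, only the gaps $\Delta_D^-$ with $|D|<n/10$ can decrease. By Lemma \ref{lem:large}(b), these stay above $\frac12n^{5/4}$. So each translate of $\cE$ lies in $\{L\leq y+1\}$. The translates are disjoint, because their ranges of $\lambda_1$ are.

On $\cE$ we have $|\bl-a_n|\leq C\sqrt n/m$. Hence, for large $n$,
\[
(\lambda_1+t-\bl)^2\leq C\nu,\qquad(\lambda_1-\bl)^2\geq a_n^2-C\nu.
\]
The cost \eqref{eq:cost1} is therefore at most $C-m\log2$. By \eqref{eq:g},
\[
\frac{\sqrt\nu}s\,c\,2^m\,\Prob(\cE)\leq g(y+1)\leq2^{-n-1}e^{y+1}.
\]
So the last term of \eqref{eq:final} is at most $Cs^2e^s\sqrt{mn}\,2^{-m}$, which tends to zero. Let $n\to\infty$ and then $s\to\infty$.
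\end{proof}

For fixed degree we obtain the exact range of exponents in the almost norming statement of \cite{PZ26}.

\begin{corollary}
Fix $m\geq2$. For all large $n$,
\[
\frac{cm}{n^{3/2}}\leq\E\left(1-\frac{V(P_n)}{M(P_n)}\right)\leq\frac{Cm}{n^{3/2}},
\]
with absolute constants $c,C>0$. Moreover, for $a>0$,
\[
\gamma_{m,n}\big\{P\in\cP_m(\R^n):V(P)\geq(1-n^{-a})M(P)\big\}\longrightarrow1
\]
if and only if $a<3/2$.
\end{corollary}

\begin{proof}
A fixed $m$ satisfies the hypotheses of Theorems \ref{thm:upper} and \ref{thm:lower}(a) for large $n$, and these give the two bounds on the mean. For $a<3/2$ the convergence follows from Markov's inequality. For $a\geq3/2$ it fails by Theorem \ref{thm:lower}(a), since $mn^{-3/2}>n^{-a}$.
\end{proof}

\end{document}
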